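# Smoothed analysis of output-sensitive ERM: learning Mahalanobis metrics for linkage-based clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Output-sensitive algorithms for data-driven algorithm design are efficient when the dual loss function has few pieces. For linkage procedures that average over clusters, the known worst-case bounds on this number are exponential. We study Ward's method and average linkage on squared distances, where the squared distance is a learned convex combination of $d+1$ Mahalanobis forms. We show that the number of pieces can indeed be exponential, even for $d=1$. Our main theorem is that perturbing the data points removes this obstacle in every ambient dimension. If $n$ points in the unit ball of $\mathbb R^p$ receive independent Gaussian noise of standard deviation $\sigma\le1$, then with probability $1-\gamma$ there are only $(npd/\sigma\gamma)^{O(d)}$ pieces. The linear dependence of the exponent on $d$ is optimal. Consequently, for fixed $d$, exact empirical risk minimization for both families takes smoothed polynomial time in the real arithmetic model.

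## 1 Introduction

In data-driven algorithm design, the parameters of an algorithm are chosen using sample instances from the intended application [GR16, Bal20]. On a fixed instance, the loss as a function of the parameters is called the *dual class function*. It is typically piecewise constant. Balcan, Seiler and Sharma [BSS24] implement empirical risk minimization (ERM) in time polynomial in the number of pieces that actually occur, for a fixed number of parameters and linear piece boundaries. Efficient learning then depends on a structural question: when are there few pieces?

The question is most pressing for linkage procedures that average over clusters. Single and complete linkage compare distances between individual points, so only polynomially many comparisons can arise. Average linkage and Ward's method [War63] compare quantities that depend on entire clusters. For such procedures, the bound in [BSS24] is $O(16^n)$ boundary hyperplanes on $n$ points.

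We answer the question for Mahalanobis metric learning with these two procedures, applied to squared distances. We use the smoothed model of [ST04]: an adversary chooses the points, and each point is then slightly perturbed.

| Family | Input | Parameters | Number of pieces | Source |
|---|---|---|---|---|
| Linear combinations of merge functions | worst case | $d$ | at most $2^{O(dn)}$ | [BSS24] |
| Power-mean linkage (changes of tree) | independent distances in $[1,2]$, density $\le b$ | $1$ | $O(bn^5\sqrt{\log n})$ in expectation | [Sha26] |
| Our two families | worst case | $1$ | can be $2^{(n-1)/3}$ | Prop. 3.3 |
| Our two families | perturbed points, any dimension | $d$ | at most $(npd/\sigma\gamma)^{O(d)}$, with probability $1-\gamma$ | Thm. 3.1 |
| Our two families | perturbed points, $\sigma=n^{-O(1)}$ | $d$ | can be $(n/3d)^d$ | Prop. 3.3 |

*Table 1: Bounds for one instance with $n$ points.*

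### 1.1 Our contributions

1. We prove a smoothed bound on the number of merge sequences that is polynomial for fixed $d$ (Theorem 3.1). It holds in every dimension and allows singular forms, so it covers learning feature weights. The exponent remains $O(d)$ for the sum dual class function of $m$ independently perturbed instances.
2. We deduce that exact ERM takes smoothed polynomial time for fixed $d$. On smoothed distributions, its sample complexity is logarithmic in $n$ (Section 3.1).
3. We show that the perturbation is necessary, and that the exponent must grow linearly with $d$ (Proposition 3.3).

The absolute constant in our exponent is large, and we do not optimize it. Our results do not cover average linkage on unsquared distances, or mixtures of different merge functions.

### 1.2 Motivation from prior empirical work

Balcan, Dick and Lang [BDL20] observe a few hundred discontinuities in metric learning experiments with up to 200 points. They also find fewer discontinuities when mixing average and complete linkage than when mixing single and complete linkage. This is so although their bound is exponential for the first mixture and polynomial for the second. Their families differ from ours, but the experiments suggest that exponential behavior caused by averaging is fragile.

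### 1.3 Key insights and challenges

If two nearby parameters give different merge sequences, some comparison is nearly tied. Any fixed comparison is unlikely to be nearly tied. However, the algorithm chooses its comparisons adaptively from exponentially many, and adaptivity can defeat noise. For example, greedy differencing of $n$ uniform random numbers leaves an expected residue of $n^{-\Theta(\log n)}$ [Yak96]. We have to rule out such an effect using geometry. The proof has three ingredients.

First, clusters that merge at nearly the same cost have a nearly orthogonal geometry (Section 4).

Second, every cluster is reached from one of its points by a path that splits into *phases*, within which this geometry is accurate. Each phase has an imbalance parameter, and the product of these parameters is polynomial. From the path we construct a small translation of that point, which records the merges along the path (Section 5).

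Third, we apply such translations to one point for each of many near ties. The translated input sets belonging to different merge sequences are disjoint, which bounds their total volume (Section 6).

### 1.4 Related work

*Linkage-based clustering.* Parameterized linkage families were introduced in [BNVW17]. That paper obtains exponentially many pieces for a power-mean family by making the algorithm perform a binary search on its parameter. Our worst-case example uses the same idea. Execution trees for clustering are developed in [BDL20] and extended to several parameters in [BSS24].

*Smoothed analysis of linkage.* Independent random distances are used for online learning in [BDP20]. The closest result to ours that we know is Sharma's bound for one-parameter power-mean linkage [Sha26]. Its proof varies one distance while holding the others fixed. For perturbed points the distances are dependent, and in low dimension one distance is generally determined by the others. Our noise model is the one used for the $k$-means method in [AMR11].

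*Isolation.* Near ties between solutions of optimization problems are controlled by isolation lemmas [MVV87, BV06]. The idea of translating an input according to its outcome, and proving that this map is injective, appears in Ta-Shma's proof of the isolation lemma [Ta15]. Our task is to find such a translation for a greedy process when only the points can be moved.

## 2 Preliminaries

### 2.1 Parameterized algorithm families

Let $d\ge1$, and let $M_0,\dots,M_d$ be positive semidefinite $p\times p$ matrices of operator norm one. The parameter space is $\mathcal P=\{\rho\in\mathbb R_{\ge0}^{d+1}:\sum_l\rho_l=1\}$, and $M(\rho)=\sum_l\rho_lM_l$. When $\rho$ is understood, we write $M=M(\rho)$, $\langle u,v\rangle=u^TMv$ and $\|u\|^2=\langle u,u\rangle$. The Euclidean norm is written $|u|_2$.

An instance is $X=(x_1,\dots,x_n)\in(\mathbb R^p)^n$, with $n\ge2$. A cluster $A\subseteq[n]$ has centroid $\mu_A$ and variance $\mathrm{Var}_A=|A|^{-1}\sum_{i\in A}\|x_i-\mu_A\|^2$. Throughout, the merge cost $D$ is one of
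$$D^{\rm Ward}(A,B)=\frac{|A||B|}{|A|+|B|}\|\mu_A-\mu_B\|^2,$$
$$D^{\rm avg}(A,B)=\frac1{|A||B|}\sum_{i\in A,\,j\in B}\|x_i-x_j\|^2=\|\mu_A-\mu_B\|^2+\mathrm{Var}_A+\mathrm{Var}_B .$$
Both are linear in $\rho$.

An *execution* at $(X,\rho)$ is a sequence of $n-1$ merges starting from singletons. Each merge joins a current pair of minimum cost, with ties broken arbitrarily. The clusters that occur are the *nodes* of the execution's cluster tree.

For instances $X^1,\dots,X^m$, let $R_\Sigma$ be the number of tuples $(E^1,\dots,E^m)$ such that, for a single $\rho\in\mathcal P$, each $E^i$ is an execution at $(X^i,\rho)$. This bounds the number of pieces of the sum dual class function, for any loss determined by the cluster trees.

### 2.2 Smoothed instances

An instance is *$\sigma$-smoothed*, for $0<\sigma\le1$, if its points are independent Gaussians with covariance $\sigma^2I$ and means in the Euclidean unit ball. Given a failure probability $\gamma\in(0,1)$, put
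$$\Lambda=(10\,mnpd/\sigma\gamma)^{10},\qquad \tau=\Lambda^{-c_1},\quad \eta=\Lambda^{-c_2},\quad \varepsilon=\Lambda^{-c_3},\quad \delta=\Lambda^{-c_4}.$$
We use absolute constants $1\ll c\ll c_1\ll c_2\ll c_3\ll c_4$, each sufficiently large in terms of the previous ones. In Sections 4–6, constants hidden by $O(\cdot)$ do not depend on these five.

Call $X$ *regular* if $|x_i|_2\le\Lambda$ and $(x_i-x_j)^TM_l(x_i-x_j)\ge1/\Lambda$ for all $l$ and all $i\ne j$.

## 3 The smoothed number of pieces and data-driven algorithm design

**Theorem 3.1.** *Let $D$ be $D^{\rm Ward}$ or $D^{\rm avg}$. For $m$ independent $\sigma$-smoothed instances with $n$ points in $\mathbb R^p$, with probability at least $1-\gamma$,*
$$R_\Sigma\le(mnpd/\sigma\gamma)^{O(d)}.$$
*The constant in the exponent is absolute.*

The theorem follows from a local statement. Fix $\bar\rho\in\mathcal P$, and call $\rho\in\mathcal P$ *close* if its $\ell_1$ distance from $\bar\rho$ is at most $\delta/\Lambda^4$. On a regular instance, replacing a close $\rho$ by $\bar\rho$ changes each merge cost by at most $\delta/2$. Let $Z(X)\ge1$ be the number of executions on $X$ over all close parameters.

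**Proposition 3.2.** *Let $\mathcal X\subset\mathbb R^{np}$ be a cube of side $\eta$ consisting of regular instances. The average of $Z$ over $\mathcal X$ is at most $1+1/(2\Lambda)$.*

We prove the proposition in Sections 4–6.

*Proof of Theorem 3.1.* Call an instance *good* if it satisfies the regularity conditions with $\Lambda/2$ in place of $\Lambda$. Projecting onto a top eigenvector of $M_l$ gives
$$\Pr[(x_i-x_j)^TM_l(x_i-x_j)<2/\Lambda]\le\sqrt{2/\Lambda}\,/\sigma .$$
Together with Markov's inequality for $|x_i|_2^2$, this shows that all $m$ instances are good with probability at least $1-\gamma/2$.

Tile $\mathbb R^{np}$ with cubes of side $\eta$. A cube containing a good instance consists of regular instances, and the Gaussian density varies on it by a factor of at most two. Proposition 3.2 therefore gives $\mathbb E[(Z-1)\mathbf 1_{\rm good}]\le1/\Lambda$. By independence,
$$\mathbb E\prod_{i=1}^m Z(X^i)\,\mathbf 1\{X^i\text{ is good}\}\le(1+1/\Lambda)^m\le e.$$
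The simplex $\mathcal P$ is covered by the close neighborhoods of $\Lambda^{O(d)}$ parameters $\bar\rho$. Sum over these parameters and apply Markov's inequality with failure probability $\gamma/2$. ∎

The following lower bounds are proved in Appendix A.

**Proposition 3.3.** *The following hold for both merge costs.*

*(a) For $d=1$ and $n=3k+1$, some instance in $\mathbb R^{2n}$ has at least $2^k$ distinct cluster trees.*

*(b) For $n=3dk$, $p=d+1$ and some $\sigma=n^{-O(1)}$, there is a $\sigma$-smoothed instance with at least $(k+1)^d$ distinct cluster trees, with probability at least $1-1/n$.*

### 3.1 ERM in the statistical learning setting

Suppose the clustering algorithm breaks ties by a fixed order on pairs of clusters. Let the loss be a function of the cluster tree and a target clustering, with values in $[0,1]$.

**Corollary 3.4.** *There is an algorithm that always returns an exact empirical risk minimizer over $\mathcal P$. On $m$ independent $\sigma$-smoothed instances, with probability at least $1-\gamma$, it uses $(mnpd/\sigma\gamma)^{O(d)}$ real arithmetic operations and loss evaluations.*

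*Proof.* Following [BDL20, BSS24], traverse the execution tree of the procedure that clusters the $m$ instances in turn. Its vertices are the merge prefixes attained by some parameter. It has depth less than $mn$ and at most $R_\Sigma$ leaves. Each vertex has at most $n^2$ candidate children. Testing a candidate is a feasibility problem with at most $mn^3$ weak or strict linear inequalities on $\mathcal P$, which takes $(mnd)^{O(d)}$ operations. Return a parameter attaining the best leaf. ∎

**Corollary 3.5.** *Suppose the means and target clustering of each instance are drawn i.i.d. from an arbitrary distribution, and the points are then $\sigma$-smoothed. For $\alpha\in(0,1)$, a sample of size*
$$m=O\Big(\frac d{\alpha^2}\log\frac{npd}{\sigma\gamma\alpha}\Big)$$
*ensures, with probability at least $1-\gamma$, that empirical and expected loss differ by at most $\alpha$ for every $\rho\in\mathcal P$.*

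*Proof.* Apply Theorem 3.1 to a double sample, conditionally on its means and targets. With probability $1-\gamma/4$, the double sample has at most $B=(mnpd/\sigma\gamma)^{O(d)}$ loss vectors. Symmetrization and Hoeffding's inequality bound the failure probability by $\gamma/2+4Be^{-m\alpha^2/8}$. ∎

## 4 The geometry of nearly tied clusters

In this section $X$ and $\rho$ are fixed. To treat both costs together, set $(s_P,\beta)=(1/|P|,\,0)$ for Ward's method and $(s_P,\beta)=(1/2,\,1)$ for average linkage. Define the *squared radius* and the *mass* of a cluster $P$ at level $h$ by
$$q_P(h)=s_Ph-\beta\,\mathrm{Var}_P,\qquad \kappa_P(h)=|P|^2q_P(h).$$
Direct expansion gives, for disjoint $P$ and $Q$,
$$\|\mu_P-\mu_Q\|^2=q_P(h)+q_Q(h)+(s_P+s_Q)(D(P,Q)-h),\tag{1}$$
$$\kappa_{P\cup Q}(h)=\kappa_P(h)+\kappa_Q(h)+\beta|P||Q|(h-D(P,Q)).\tag{2}$$

Let $\mathcal A$ be a partition of $[n]$, and let $A,B$ be disjoint unions of its parts. Define $G_{\mathcal A}(A,B)$ as the average of $D(P,Q)$ over parts $P\subseteq A$ and $Q\subseteq B$, with weights proportional to $|P||Q|(s_P+s_Q)$.

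**Lemma 4.1.** *Assemble $A$ and $B$ from their parts by any merges. Then $G=G_{\mathcal A}(A,B)$ is a convex combination of the costs of these merges and of $D(A,B)$, with positive weight on $D(A,B)$.*

*Moreover, if $a$ belongs to the part $P\subseteq A$, then $-\nabla_{x_a}G=\nu M(\mu_B-z)$ for some $\nu\ge1/n$. Here $z=\mu_P$ for Ward's method and $z=x_a$ for average linkage.*

*Proof.* For average linkage, $G=D(A,B)$ and $\nu=2/|A|$.

For Ward's method the weights are $|P|+|Q|$. Let $A$ and $B$ have $k_A$ and $k_B$ parts. The costs of the merges assembling $A$ sum to $H_A=\sum_{P\subseteq A}|P|\,\|\mu_P-\mu_A\|^2$, and similarly for $B$. Hence
$$\sum_{P,Q}(|P|+|Q|)D(P,Q)=\sum_{P,Q}|P||Q|\,\|\mu_P-\mu_Q\|^2=(|A|+|B|)D(A,B)+|B|H_A+|A|H_B .$$
In both the first and last expressions, the coefficients of the costs sum to $T=|A|k_B+|B|k_A\le2|A||B|$. Differentiating the middle expression gives $\nu=2|B|/T$. ∎

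Suppose a cheapest pair $(A,B)$ is merged at cost $h$, and let $C$ be another current cluster. Lemma 4.1 shows that $D(A\cup B,C)\ge h$. This recovers the standard fact that costs never decrease along an execution. On a regular instance they lie in $[1/(2\Lambda),\Lambda^3]$.

For a node $W$, let $h(W)$ be the cost of the merge creating it, with $h(W)=0$ for leaves. Let $h^+(W)$ be the cost of the merge creating its parent. Induction using (2) gives
$$\kappa_U(h)\ge|U|h/2\quad\text{and}\quad\kappa_W(h)\le\kappa_U(h)\qquad\text{for nodes }W\subseteq U\text{ and }h\ge h(U).\tag{3}$$

Now suppose all pairs of parts of $\mathcal A$ have cost at least $h$. For unions of parts $V$ and $W$, define
$$\Gamma(V,W)=\frac1{|V||W|}\sum_{P\subseteq V\cap W}\kappa_P(h),$$
$$\xi(V,W)=\frac1{|V||W|}\sum_{P\subseteq V,\ Q\subseteq W,\ P\ne Q}|P||Q|(s_P+s_Q)(D(P,Q)-h)\ \ge0 .$$
The form $\Gamma$ makes disjoint clusters orthogonal. The next lemma shows that $\xi$ measures the departure from this geometry.

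**Lemma 4.2.** *Let $Q,S,B,P$ be unions of parts with $Q\cap P=S\cap B=\emptyset$. Then*
$$\langle\mu_Q-\mu_S,\mu_B-\mu_P\rangle=\Gamma(Q,B)+\Gamma(S,P)+\tfrac12\big[\xi(Q,P)+\xi(S,B)-\xi(Q,B)-\xi(S,P)\big],\tag{4}$$
*and $\Gamma(B,B)=q_B(h)+\beta\,\xi(B,B)/2$.*

*If $U$ is assembled from parts by merges of cost at most $h+\omega$, then for all unions of parts $V,W\subseteq U$,*
$$\xi(V,W)\le\frac{2\omega|U|^2}{|V||W|}\max_{P\in\mathcal A,\,P\subseteq U}s_P.\tag{5}$$

*Proof.* Identify a union $V$ with the vector having entry $|P|/|V|$ at each part $P\subseteq V$. Then $\Gamma-\xi/2$ is a symmetric bilinear form. By (1), its quadratic form at the difference of two parts equals the squared distance between their centroids. By polarization, it agrees with the inner product of centroid combinations on all vectors with coordinate sum zero. This gives (4). The formula for $\Gamma(B,B)$ follows from (2).

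Each pair of distinct parts of $U$ is joined by exactly one of the given merges. By Lemma 4.1, the weighted average cost of the pairs joined by any one merge is at most $h+\omega$. Thus $\xi(U,U)\le2\omega\max_Ps_P$. All terms defining $\xi$ are nonnegative, so (5) follows. ∎

## 5 Recording a path by translating one point

From now on, fix $\bar\rho$ and the cube $\mathcal X$, with center $\bar X$. Every execution considered is at some $(X,\rho)$ with $X\in\mathcal X$ and $\rho$ close.

For fixed clusters, the costs, radii and inner products of centroids change by at most $\Lambda^{O(1)}\eta$ between any two such pairs $(X,\rho)$. We call such errors *negligible*, and write $\approx$ for equality up to them. They are much smaller than $\tau$ and than any quantity $\Lambda^{-O(c)}$.

### 5.1 Choosing the path

Fix an execution. For a non-root node $W$ and an internal node $U$, put
$$\Phi(W)=|W|\,\kappa_W(h^+(W)),\qquad \Phi^-(U)=|U|\,\kappa_U(h(U)).$$
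These numbers lie between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. We have $\Phi^-(U)\le\Phi(U)$ whenever both are defined. By (3), $\Phi(W)\le(|W|/|U|)\,\Phi^-(U)$ for nodes $W\subsetneq U$.

**Definition 1 (Phase).** Let $r\ge4$ be a power of two. Consider a path $S=P_0\subset P_1\subset\dots\subset P_\ell=U$ in the tree, where $\ell\ge1$ and $P_j$ has children $P_{j-1}$ and $Q_j$. Put $q=q_U(h(U))$ and $\omega=r^{-c}q/s_U$. A node $W\subsetneq U$ is *recent* if
$$h^+(W)>\max\{h(S),\ h(P_1)-\omega/2\}.$$
The path is an *$r$-phase* if

1. $h(S)+\tau\le h(P_1)$ and $h(U)\le h(P_1)+\omega$, and
2. every recent node satisfies $\Phi(W)\ge\Phi^-(U)/r$.

**Lemma 5.1.** *In an $r$-phase, every recent node $W$ satisfies $|W|\ge|U|/r$, $s_W\le rs_U$, and*
$$q/(2r)\le q_W(h)\le r^2q\qquad\text{for }h\in[h(U)-2\omega,\,h(U)].$$
*Moreover $\ell\le r$, and the centroids of all $P_j$ and $Q_j$ are within distance $r^{O(1)}\sqrt q$ of $\mu_S$.*

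*Proof.* The ratio $\Phi(W)/\Phi^-(U)$ is a size ratio times a mass ratio. Both factors are at most one, so both are at least $1/r$. This gives the bounds on $|W|$ and $s_W$, and also $q_W(h^+(W))\ge q/r$. By (3), $q_W(h(U))\le r^2q$. The stated interval contains $h^+(W)$, and $q_W$ varies over it by at most $2r^{1-c}q$.

All $P_{j-1}$ and $Q_j$ are recent, so $\ell\le r$. Finally, (1) at level $h(P_j)$ gives $\|\mu_{P_{j-1}}-\mu_{Q_j}\|^2\le2r^2q$. ∎

**Lemma 5.2.** *For every node $C$, there is a path from a leaf to $C$ that splits into consecutive phases whose parameters satisfy $\prod_ir_i\le\Lambda^{O(1)}$.*

*Proof.* If $C$ is a leaf, take the empty path. Otherwise, group the internal nodes of its subtree into *blocks*, joining a node to its parent whenever their values of $h$ differ by less than $\tau$. An *exit* of a block is a child of one of its nodes that lies outside the block. Each exit $S$ is a leaf or the top node of another block, and satisfies $h^+(S)\ge h(S)+\tau$.

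We build the path downward from $C$. Suppose it has reached the top $U$ of a block. Let $\varphi(U)$ be the least value of $\Phi$ on that block's exits. Every child of a node of the block is an exit or contains one, so its value of $\Phi$ is at least $\varphi(U)$. Applying this to the smaller child of $U$ gives $\varphi(U)\le\Phi^-(U)/2$.

Let $r$ be the least power of two with $r\ge(\Phi^-(U)/\varphi(U))^2$, and define $\omega$ as above. Then $\omega\ge\Lambda^{-O(c)}\ge2n\tau$. Call a node $W\subsetneq U$ *light* if $h^+(W)>h(U)-\omega$ and $\Phi(W)<\Phi^-(U)/r$. There are two cases.

* *No node is light.* Let $S$ be an exit with $\Phi(S)=\varphi(U)$. Then $h^+(S)\ge h(U)-n\tau\ge h(U)-\omega/2$. Every recent node therefore has $h^+>h(U)-\omega$, and the path from $S$ to $U$ is an $r$-phase.
* *Some node is light.* Choose a light $W$ maximizing $h^+(W)$, and let $S$ be the top of the block containing its parent. Since $\Phi(W)<\varphi(U)$, we have $S\ne U$. Also $h(S)\ge h^+(W)>h(U)-\omega$. By the choice of $W$, no recent node is light. So the path from $S$ to $U$ is again an $r$-phase. In this case $\varphi(S)\le\Phi(W)\le\varphi(U)^2/\Phi^-(U)$.

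Continue from $S$ until a leaf is reached. Define $\Psi=\Phi^-\varphi$ on block tops and $\Psi=\Phi^2$ on leaves. In both cases $\Psi(S)\le\varphi(U)^2$. Therefore
$$r\le(\Phi^-(U)/\varphi(U))^3\le(\Psi(U)/\Psi(S))^3,$$
and the product telescopes. ∎

### 5.2 Labels and shifts

Take a path as in Lemma 5.2, starting at a leaf $a$, and number its phases from the leaf upward.

For each phase, let $\hat\kappa$ be $\kappa_S(h(P_1))$ rounded down to an integer power of $1+r^{-2c}$, and put $\lambda=\sqrt{\hat\kappa}/|S|$. By Lemma 5.1, $\lambda^2$ and $q$ agree up to a factor $r^{O(1)}$. The next phase starts at $U$, and $q_U(h^+(U))\ge q$. Hence
$$\lambda_i\le2r_i\lambda_{i+1}.\tag{6}$$

Evaluating all points and inner products at $(\bar X,\bar\rho)$, define for each phase
$$w=\sum_{j=1}^{\ell}(\ell+1-j)(\mu_{Q_j}-\mu_S),\qquad o=\frac{\mu_S-x_a}{\max\{\|\mu_S-x_a\|,\lambda\}},\qquad \tilde w=w-\langle w,o\rangle o .$$
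The vector $w$ points toward the successive merge partners, giving more weight to earlier ones. The correction along $o$ is needed for average linkage, where $x_a$ may be far from the centroid. We have $\|\tilde w\|\le\|w\|\le r^{O(1)}\lambda$ and
$$\langle\tilde w,\mu_S-x_a\rangle=\chi\,\langle w,o\rangle,\qquad\text{where }\chi=\lambda(1-\|o\|^2)\in[0,\lambda].\tag{7}$$

**Definition 2 (Shift and label).** The *shift* of the path is
$$v=\sum_i\theta_i\,\frac{\tilde w_i}{\lambda_i^2},\qquad \theta_i=r_i^{-c}\prod_{k<i}r_k^{-2c}.$$
Its *label* lists, for each phase, the numbers $r$, $\ell$, $\hat\kappa$, and $\langle w,o\rangle/\lambda$ rounded down to a multiple of $r^{-c}$.

The shift is determined by the leaf, the label and the tree. It satisfies $|v|_2\le\Lambda^{O(1)}$, and every $\theta_i$ is at least $\Lambda^{-O(c)}$.

**Lemma 5.3.** *There are at most $\Lambda^{O(c)}$ labels.*

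*Proof.* The positive integers $\log_2r_i$ sum to $O(\log\Lambda)$, so there are $\Lambda^{O(1)}$ choices for them. By (3), the masses $\kappa_S(h(P_1))$ are nondecreasing from phase to phase. The integer parts of their binary logarithms form a monotone sequence whose length and range are $O(\log\Lambda)$. This again gives $\Lambda^{O(1)}$ choices. Given these data, the remaining entries for phase $i$ have $r_i^{O(c)}$ possibilities. ∎

### 5.3 Shifts separate different trees

Let $E$ and $E'$ be executions at $(X,\rho)$ and $(X',\rho')$. A node is *common* if it occurs in both trees with the same subtree. If the trees differ, each execution has a first merge that creates a non-common node. We call this its *critical merge*.

Let $(A,B)$ be the critical merge of $E$. Let $h$ be its cost and $\mathcal A$ the partition just before it. Define $(A',B')$, $h'$ and $\mathcal A'$ similarly for $E'$. All parts of both partitions are common. Since $A$ and $B$ are maximal common nodes, they are unions of parts of $\mathcal A'$, and symmetrically for $A'$ and $B'$. So we may set $G=G_{\mathcal A'}(A,B)$ and $G'=G_{\mathcal A}(A',B')$. Lemma 4.1 and the greedy rule give
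$$G\le h\le G'\ \text{ at }(X,\rho),\qquad G'\le h'\le G\ \text{ at }(X',\rho').\tag{8}$$
In particular, $h\approx h'$.

**Lemma 5.4.** *Suppose $E$ and $E'$ have paths from the same leaf $a$ with the same label, and with shifts $v$ and $v'$. If $A\subset A\cup B$ is an edge of the path in $E$, then at $(\bar X,\bar\rho)$,*
$$-\nabla_{x_a}G\cdot(v-v')\ge\Lambda^{-O(c)}.$$

*Proof.* The two paths agree up to $A$, and their phases have the same lengths. Suppose the edge above $A$ lies in phase $i$. Write that phase as $S=P_0\subset\dots\subset P_\ell=U$ in $E$, and as $S=P'_0\subset\dots\subset P'_\ell=U'$ in $E'$. Primes always refer to $E'$. For some $t<\ell$ we have $P_t=P'_t=A$ and $Q_{t+1}=B\ne Q'_{t+1}$. The quantities $r,\lambda,o,\chi$ are the same in both phases.

*Step 1: two partitions at the same level.* Let $\mathcal S$ be the partition in $E$ just before $P_1$ is created, and put $h_1=h(P_1)$. In $E'$, take the earlier of the critical merge and the merge creating $P'_1$. Let $h'_1$ be its cost and $\mathcal S'$ the partition just before it.

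We claim that $h'_1\approx h_1$. If $t=0$, then $h_1=h$ and $h'_1=h'$. If $t\ge1$, then $P_1$ is common, so
$$h'_1=\min\{h'(P_1),h'\}\approx\min\{h_1,h\}=h_1.$$
Since $h_1\ge h(S)+\tau$, it follows that $h'_1>h'(S)$. Thus $S$ is a part of both $\mathcal S$ and $\mathcal S'$.

For Ward's method, let $P$ be the part of $\mathcal A'$ containing $a$. For average linkage, let $P=S$. Since $\mathcal S'$ refines $\mathcal A'$, in both cases $P$ is a node with $S\subseteq P\subseteq A$.

*Step 2: the error terms are small.* The parts of $\mathcal S$ inside $U$ are recent in $E$. The parts of $\mathcal S'$ inside $A\cup B$ are also recent in $E$. Indeed, each is $A$, or $B$, or a node with a common parent. So its value of $h^+$ in $E$ is at least $h_1$ minus a negligible amount.

The labels have the same $\hat\kappa$, so
$$s_S\,(h'(P'_1)-h'_1)\le2r^{-2c}\lambda^2.$$
On the other hand, $s_S\ge s_{U'}$ gives $s_S\,\omega'\ge r^{-c-O(1)}\lambda^2$. Hence $h'_1>h'(P'_1)-\omega'/2$, and the parts of $\mathcal S'$ inside $U'$ are recent in $E'$.

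Define $\Gamma,\xi$ from $\mathcal S$ and $h_1$ at $(X,\rho)$. Define $\Gamma',\xi'$ from $\mathcal S'$ and $h'_1$ at $(X',\rho')$. In the first setting, $U$ is assembled by merges of cost at most $h_1+\omega$. In the second, $U'$ and $A\cup B$ can be assembled by merges of cost at most $h'_1+2\omega'$ and $h'_1+2\omega$, respectively. By (5) and Lemma 5.1, there is $\zeta=r^{O(1)-c}\lambda^2$ such that

* $\xi(V,W)\le\zeta$ when $V,W\subseteq U$, and
* $\xi'(V,W)\le\zeta$ when $V,W\subseteq U'$ or $V,W\subseteq A\cup B$.

*Step 3: the gain in this phase.* Put $e=\mu_B-\mu_P$, so that $\|e\|\le r^{O(1)}\lambda$. For $j>t$, apply (4) in each setting and transfer the result to $(\bar X,\bar\rho)$. This gives
$$\langle\mu_{Q_j}-\mu_S,e\rangle\ge\Gamma(Q_j,B)+\Gamma(S,P)-2\zeta,$$
$$\langle\mu_{Q'_j}-\mu_S,e\rangle\le\Gamma'(Q'_j,B)+\Gamma'(S,P)+2\zeta .$$
The term $\xi'(Q'_j,B)$ may be large, but it enters (4) with a negative sign.

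We have $\Gamma(S,P)=\kappa_S(h_1)/(|S||P|)\approx\Gamma'(S,P)$. In $E$, we have $\Gamma(Q_{t+1},B)\ge q_B(h_1)$, and $\Gamma(Q_j,B)=0$ for $j>t+1$.

In $E'$, the node $B$ is disjoint from $A$. So it is contained in at most one $Q'_j$ and is disjoint from all the others. For the one containing it,
$$\Gamma'(Q'_j,B)=\frac{|B|}{|Q'_j|}\,\Gamma'(B,B)\le\frac{|B|}{|Q'_j|}\,q_B(h_1)+\zeta,\qquad (\ell+1-j)\frac{|B|}{|Q'_j|}\le(\ell-t)-\frac1r .$$
The last inequality is clear when $j>t+1$. When $j=t+1$, it holds because $Q'_j\setminus B$ contains a part of $\mathcal S'$, which has size at least $|U'|/r$.

The terms with $j\le t$ cancel in $w-w'$. Summing the others and using Lemma 5.1 gives
$$\langle w-w',e\rangle\ge q_B(h_1)/r-r^{O(1)}\zeta\ge r^{-O(1)}\lambda^2.\tag{9}$$

*Step 4: the full shift.* By Lemma 4.1, $-\nabla_{x_a}G=\nu Mb$, where $\nu\ge1/n$ and $b=e+\beta(\mu_S-x_a)$. By (7),
$$\langle\tilde w-\tilde w',b\rangle=\langle w-w',e\rangle+\langle w-w',o\rangle\,(\beta\chi-\langle o,e\rangle).$$
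Equality of the labels gives $|\langle w-w',o\rangle|\le r^{-c}\lambda$. So by (9), phase $i$ contributes at least $\theta_ir_i^{-O(1)}$ to $\langle v-v',b\rangle$. Earlier phases contribute zero.

Consider a later phase $k$ of either path, starting at a node $S_k$. For Ward's method, $|\langle\tilde w_k,b\rangle|\le\|w_k\|\,\|e\|$. For average linkage, (7) gives
$$|\langle\tilde w_k,b\rangle|\le\|w_k\|\,(\|\mu_B-\mu_{S_k}\|+\lambda_k).$$
By Lemma 5.1 and (6), both bounds are at most $(r_i\cdots r_k)^{O(1)}\lambda_k^2$. Also $\theta_k\le\theta_i(r_i\cdots r_k)^{-c}$, and every phase parameter is at least four. The later phases therefore contribute at most $\theta_ir_i^{O(1)-c}$ in total absolute value. For large $c$, we conclude that $\langle v-v',b\rangle\ge\theta_ir_i^{-O(1)}\ge\Lambda^{-O(c)}$. ∎

## 6 Counting executions

We now prove Proposition 3.2.

Consider an execution on $X\in\mathcal X$ at a close parameter. At each step, let $\pi$ be the pair it merges. Let $\pi^*$ be the cheapest current pair at $(X,\bar\rho)$, with ties broken by a fixed total order on pairs of clusters. The step is a *deviation* if $\pi\ne\pi^*$. In that case the function $f=D(\pi)-D(\pi^*)$, evaluated at $\bar\rho$, satisfies
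$$0\le f(X)\le\delta.\tag{10}$$
Each $X$ has at most one execution without deviations. It remains to count executions with $K\ge1$ deviations.

**Selecting deviations.** Call a deviation *clean* if it merges a cluster $C$ whose subtree contains no node created by a deviation. A deviation that is not clean has such nodes under both children. Hence the deviations that are not clean are fewer than the minimal deviation nodes, all of which are clean. So at least $K/2$ deviations are clean.

Choose one such $C$ for each clean deviation. These clusters are pairwise disjoint. Lemma 5.2 gives each of them a leaf $a$ and a path from $a$ to $C$.

Process the clean deviations in time order. Select the first remaining one, and discard each later one whose leaf lies in a cluster of its pair $\pi^*$. A current cluster containing the leaf of a later clean deviation is a subset of that deviation's $C$. Thus each selection discards at most two deviations, and the clusters of $\pi$ contain no such leaf. We select $k\ge K/6$ deviations in total.

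We call the leaves and paths of the selected deviations *marked*. By construction, the function $f$ of a selected deviation does not depend on any later marked leaf. A merge is *hidden* if it creates a node on a marked path, and *visible* otherwise. All deviations are visible.

**A direction across each near tie.** Consider a selected deviation with $\pi=\{C,B\}$ and leaf $a$. As a function of $x_a$, the cost $D(C,B)$ has quadratic part $\alpha\,x_a^TMx_a$. Here $\alpha=|B|/(|C|(|B|+|C|))$ for Ward's method, and $\alpha=1/|C|$ for average linkage. There are therefore two possibilities.

* The quadratic part of $f$ is a multiple of $x_a^TMx_a$ with coefficient at least $n^{-2}$ in absolute value. Let $u$ be a top unit eigenvector of $M(\bar\rho)$. Its eigenvalue is at least $1/(d+1)$.
* We have $\pi^*=\{C,B^*\}$, and $f$ is affine in $x_a$ with gradient $\nu M(\mu_{B^*}-\mu_B)$, where $\nu\ge1/n$. By (1) and (3), $\|\mu_{B^*}-\mu_B\|\ge\Lambda^{-O(1)}$. Let $u$ be the Euclidean unit vector along $\mu_{B^*}-\mu_B$ at $\bar X$.

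In both cases $u$ is determined by $\pi$, $\pi^*$ and $a$, and we have the following property.

$(\ast)$ Suppose two instances in $\mathcal X$ differ only by moving $x_a$ along $u$, both satisfy (10), and the derivative of $f$ along $u$ has the same sign at both. Then their distance is at most $\Lambda^{O(1)}\sqrt\delta$, which is less than $\delta^{1/3}$.

**Plans.** The *name* of a cluster consists of its least element and its size. Distinct nodes of a tree have distinct names. The *plan* of an execution records:

* for each deviation, its time, its rank among the visible merges, the names of the clusters in $\pi$ and $\pi^*$, and whether it is selected;
* for each selected deviation, its leaf, the label of its path, and the sign in $(\ast)$.

By Lemma 5.3, there are $\Lambda^{O(cK)}$ plans with $K$ deviations. An instance and a plan determine the execution. So $Z(X)-1$ is at most the number of plans with $K\ge1$ that can arise on $X$.

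Fix a plan, and let $\Omega\subseteq\mathcal X$ be the semialgebraic set of instances on which it can arise. Put $N=\lfloor\delta^{-1/6}\rfloor$. For $X\in\Omega$ and $\mathbf j\in[N]^k$, define $Y(X,\mathbf j)$ by moving each marked point:
$$y_a=x_a+\varepsilon v_a+j_a\delta^{1/3}u_a.$$
Here $v_a$ is the shift of the marked path, and $u_a$ is the direction chosen above. All other points stay fixed.

**Lemma 6.1.** *The map $Y$ is injective on $\Omega\times[N]^k$.*

*Proof.* Suppose $Y(X,\mathbf j)=Y(X',\mathbf j')$, and let $E$ and $E'$ be the two executions. The instances agree on all unmarked points. Call a step of either execution *early* if it occurs no later than that execution's critical merge. If the trees are equal, every step is early. A merge creating a common node is hidden in both executions or in neither, because their marked paths have the same leaves and lengths.

*Early deviations agree.* At an early deviation, the clusters of $\pi$ and $\pi^*$ are common nodes. Their names are in the plan, so the corresponding deviation of the other execution has the same $\pi$ and $\pi^*$. In particular, a critical merge is never a deviation.

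If this early deviation is selected, then $v_a=v'_a$ and $u_a=u'_a$. Thus $x'_a-x_a=(j_a-j'_a)\delta^{1/3}u_a$. By induction on time, the two instances agree on all other points on which $f$ depends. Property $(\ast)$ now gives $j_a=j'_a$ and $x_a=x'_a$.

This proves the lemma when the trees are equal. Assume from now on that they differ.

If a visible merge is not a deviation, neither of its two clusters is on a marked path. Any marked leaf in those clusters therefore belongs to an earlier deviation. It follows that
$$X\text{ and }X'\text{ agree on the clusters of every early visible merge that is not a deviation.}\tag{11}$$

*Some critical merge is hidden.* Suppose both are visible. Compare the two lists of visible merges, and let $\pi$ in $E$ and $\pi'$ in $E'$ be their first differing entries. Both are early, since a critical merge does not occur in the other execution. Neither is a deviation, since the plan records ranks and early deviations agree.

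Each cluster of $\pi'$ is a singleton or was created by an earlier visible merge. So it has been created in $E$ before $\pi$. Suppose it had already been absorbed there. That merge would create a common node, so it would be $\pi'$ itself, appearing earlier in the visible list. This is impossible.

Thus $\pi'$ is available when $E$ merges $\pi$. Symmetrically, $\pi$ is available when $E'$ merges $\pi'$. By (11), each pair has the same cost at $(X,\bar\rho)$ and at $(X',\bar\rho)$. Each is then preferred to the other under the same rule, a contradiction.

*The shifts give a contradiction.* Evaluate $G$ and $G'$ at $\bar\rho$. By (8),
$$[G(X)-G(X')]+[G'(X')-G'(X)]\le2\delta.\tag{12}$$
If the critical merge $(A,B)$ of $E$ is visible, the first bracket is zero by (11).

If it is hidden, then $A\cup B$ contains exactly one marked leaf $a$, say in $A$. The vector $x'_a-x_a$ equals $\varepsilon(v_a-v'_a)$ up to an error of Euclidean norm at most $2\delta^{1/6}$. The gradient of $G$ varies by at most $\Lambda^{O(1)}\eta$ on $\mathcal X$. Lemma 5.4 therefore gives
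$$G(X)-G(X')\ge\varepsilon\big(\Lambda^{-O(c)}-\Lambda^{O(1)}\eta\big)-\Lambda^{O(1)}\delta^{1/6}>2\delta .$$
The same two alternatives hold for the second bracket. At least one critical merge is hidden, which contradicts (12). ∎

*Proof of Proposition 3.2.* For each execution and each $\mathbf j$, the map $Y$ is a translation. It moves every coordinate by at most $\Lambda^{O(1)}\varepsilon\le\eta/(10np)$. Its image therefore lies in a cube of volume at most $2\operatorname{vol}(\mathcal X)$. By Lemma 6.1, $N^k\operatorname{vol}(\Omega)\le2\operatorname{vol}(\mathcal X)$. Summing over plans, the average of $Z-1$ over $\mathcal X$ is at most
$$\sum_{K\ge1}2\,\Lambda^{O(cK)}N^{-K/6}\le\frac1{2\Lambda},$$
provided $c_4$ is sufficiently large. ∎

## 7 Conclusion

For Mahalanobis metric learning with Ward's method or squared-distance average linkage, a small Gaussian perturbation of the points reduces the number of pieces from exponential to polynomial, with high probability. This holds for any fixed number of parameters and in every dimension. It turns output-sensitive enumeration into a smoothed polynomial-time ERM algorithm for these families.

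We leave open whether the same bound holds in expectation, and what the best constant in the exponent is. Extending the argument to unsquared distances or to mixtures of merge functions would require a replacement for identity (1).

## A Additional proofs from Section 3

*Proof of Proposition 3.3(a).* Write $\rho=(1-t,t)$ and $L_i=10^i$. The points are $o$ and $y_i,z_i,g_i$ for $i\in[k]$. Distinct points will have squared distance $2+\epsilon w$, for weights $w$ defined as follows. For $x\in\{o\}\cup\{y_j,z_j:j<i\}$, set
$$w(x,z_i)=L_i,\qquad w(x,y_i)=L_i+f_i(x),$$
where $f_i(o)=t-2^{-i}$, $f_i(y_j)=0$ and $f_i(z_j)=-2^{-j}$. Set $w(g_i,y_i)=w(g_i,z_i)=3L_i$. Give all other pairs a sufficiently large weight $H$.

For small $\epsilon>0$, the distances at $t=0$ and at $t=1$ are perturbations of a regular simplex, so each is realized in $\mathbb R^n$. Concatenate the two realizations, and let $M_0$ and $M_1$ be the two coordinate projections. Since $w$ is affine in $t$, this realizes the distances for every $t$.

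Every merge cost is a fixed constant plus $\epsilon$ times an *excess*. For average linkage, the excess is the mean cross weight. For Ward's method, the excess of $(A,\{y\})$ is
$$\frac1{|A|+1}\Big(\sum_{x\in A}w(x,y)-\frac1{|A|}\sum_{\{x,x'\}\subseteq A}w(x,x')\Big).$$
Suppose the cross weights are within $1$ of $L_l$, and the weights inside $A$ lie in $[0,L_l-1]$. Then under either cost the excess lies in $[(L_l-1)/2,\,L_l+1]$. The excess of $g_l$ with $y_l$ or $z_l$ is $1.5L_l$ or $3L_l$. A pair of clusters with a cross weight $H$ and no internal weight $H$ has a larger excess than all of these.

By induction, the algorithm proceeds in rounds. In round $i$, the cluster $A$ containing $o$ absorbs one of $y_i,z_i$, and the other then merges with $g_i$. Apart from ties, $A$ absorbs $y_i$ exactly when
$$\sum_{x\in A}f_i(x)=t-2^{-i}-\sum_{z_j\in A}2^{-j}<0 .$$
So the choice in round $i$ is the $i$-th binary digit of $t$. This gives $2^k$ distinct trees. ∎

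*Proof of Proposition 3.3(b).* Let $M_l=e_le_l^T$ for $0\le l\le d$, and put $s=n^{-5}$. For each $l\in[d]$ and $i\in[k]$, create a triple
$$o,\qquad o+se_0,\qquad o+s\sqrt i\,e_l.$$
Place the base points $o$ at distinct multiples $jn^{-2}\mathbf 1$ of the all-ones vector, with $0\le j<dk$. All points lie in the unit ball. Since $\|\mathbf 1\|=1$ for every $\rho$, each triple is completed before different triples merge.

The squared distances within a triple are $s^2\rho_0$, $s^2i\rho_l$ and their sum. Its first merge therefore records whether $\rho_0/\rho_l>i$. Choosing each ratio $\rho_0/\rho_l$ from $\{\frac12,\frac32,\dots,k+\frac12\}$ gives $(k+1)^d$ distinct trees.

All comparisons used here have gaps $n^{-O(1)}$, uniformly over these parameters. For $\sigma=n^{-C}$ with a sufficiently large constant $C$, they all survive the perturbation with probability at least $1-1/n$. ∎
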